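# BOOTSTRAPPING THE MODE WITH NONRANDOM BANDWIDTHS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Romano's theorems on bootstrapping the kernel estimate of a mode with a nonrandom bandwidth. The density has a well separated, nondegenerate maximum and three continuous derivatives near it. The kernel is symmetric and twice differentiable, and has compact support when the smoothed bootstrap is used. Under Romano's conditions on the kernel and the bandwidths, resampling from the original density estimate is inconsistent, while resampling from an oversmoothed estimate is strongly consistent. Resampling from the empirical distribution is consistent if the estimate is undersmoothed. The proof rests on one property of sequences of distributions, which is inherited by their empirical distributions. Three details of the published theorem on the smoothed bootstrap are shown to be false and are corrected.

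*Key words and phrases:* Smoothed bootstrap, mode, kernel density estimates, oversmoothing.

## 1. Introduction

The bootstrap of Efron (1979) replaces an unknown distribution by an estimate from which one can resample. For the mode of a density, the choice of this estimate decides whether the method works. Romano (1988b) showed that the natural choice, the kernel estimate that produced the sample mode, fails, and that a smoother kernel estimate succeeds. The purpose of this paper is to prove these facts by a short argument.

For a function $\varphi$, a number $h>0$ and a distribution $G$, write

$$\varphi_h(x)=h^{-1}\varphi(x/h),\qquad (\varphi_h*G)(t)=\int\varphi_h(t-y)\,dG(y).$$

Let $X_1,X_2,\dots$ be i.i.d. with distribution $F$ and density $f$, and let $\hat F_n$ be the empirical distribution of the first $n$ observations. The kernel estimate of $f$ is $\hat f_{n,h}=K_h*\hat F_n$. If $M(g)$ denotes the smallest maximizer of $g$, then $\theta=M(f)$ is estimated by $M(\hat f_{n,h})$.

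Asymptotic normality of this estimate, obtained by linearizing the derivative of $\hat f_{n,h}$, goes back to Parzen (1962). It was refined by Eddy (1980), Romano (1988a) and Mokkadem and Pelletier (2003). Grund and Hall (1995) use the smoothed bootstrap to estimate its $L^p$ error. For the bootstrap theorems considered here, we know of no proof under the original assumptions other than that of Romano (1988b). That proof uses a triangular array limit theorem, whose conditions are checked by means of a series of results from Romano (1986), including uniform convergence of estimated second derivatives. Its inconsistency part also uses weak convergence in $C(\mathbf R)$ and Skorohod's representation.

We keep the triangular array viewpoint, as in Beran (1984), and the linearization. Three observations shorten the rest.

1. The linearization only requires control of the *increments of the first derivative*, up to an error $1/n$. Bernstein's inequality at a single point and Fubini's theorem give this control. The resulting property passes from a sequence of distributions to its empirical distributions, so one proposition serves for both the sample and the resample.
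2. The bias of the naive smoothed bootstrap is the difference of two sample modes, with kernels $K*K$ and $K$. Both can be linearized at the fixed point $\theta$. The limit then follows from the central limit theorem for real random variables.
3. Oversmoothing does not have to produce a consistent third derivative. It only has to make the noise in the first derivative negligible.

Our main result is Theorem 2.2 of Romano (1988b), on the smoothed bootstrap with a compactly supported kernel. As printed, that theorem cannot be proved: a variance is incorrect, a lower limit should be an upper limit, and the criterion for a general resampling density lacks a separation condition. We prove the corrected theorem, with no further restriction on the density, the kernel or the bandwidths, and we show that each correction is needed. His Theorem 2.1, on resampling from $\hat F_n$, is obtained unchanged along the way. His extension to data-dependent bandwidths is not treated.

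The results are stated in Section 2. Section 3 contains two examples concerning the corrections, and Section 4 contains the proofs.

## 2. Main results

Let $h=h_n$ be nonrandom and put $a=a_n=(nh^3)^{1/2}$. Let $\hat G_n$ be the empirical distribution of $n$ independent observations from $G$. Define

$$L_n(G)=\text{law of } a\,[M(K_h*\hat G_n)-M(K_h*G)]$$

and, if $G$ has a density $g$,

$$J_n(G)=\text{law of } a\,[M(K_h*\hat G_n)-M(g)].$$

The c.d.f. of $J_n(G)$ is written $J_n(x;G)$. The aim is to estimate $J_n(F)$. Note that $J_n(G)$ is $L_n(G)$ shifted by the number

$$B_n(G)=a\,[M(K_h*g)-M(g)].\tag{2.1}$$

Let $F^*_{n,b}$ be the distribution with density $\hat f_{n,b}$. Weak convergence is denoted by $\Rightarrow$, and $\rho$ is any metric for it. Put $I(K)=\int (K')^2$ and $H(K)=\int z^2K(z)\,dz$. The following assumptions are in force throughout.

**(A)** $\sup_{|t-\theta|>\delta}f(t)<f(\theta)$ for each $\delta>0$. Near $\theta$, $f$ is three times continuously differentiable, and $\kappa=-f''(\theta)>0$.

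**(B)** $K$ is a symmetric probability density, $H(K)<\infty$, and $K''$ is continuous and of bounded variation. For each $\delta>0$ and $j=0,1,2$,

$$\int_{|z|>\delta/h}|K^{(j)}(z)|\,dz=o(h^3).$$

**(C)** $h\to0$ and $nh^5/\log n\to\infty$.

Let $Z$ be Gaussian with mean $0$ and variance $f(\theta)I(K)/\kappa^2$, and put

$$\beta=H(K)f'''(\theta)/(2\kappa).$$

**THEOREM 2.1.** *(Empirical resampling) Assume* (A)–(C).

(i) $\rho(L_n(F),L_n(\hat F_n))\to0$ *a.s.*

(ii) $L_n(F)\Rightarrow Z$.

(iii) *If $nh^7\to0$, then $\rho(L_n(\hat F_n),J_n(F))\to0$ a.s. If $\liminf nh^7>0$ and $f'''(\theta)\ne0$, then $\liminf\rho(L_n(\hat F_n),J_n(F))>0$ a.s.*

**THEOREM 2.2.** *(Smoothed resampling) Assume* (A)–(C). *Let $K$ have compact support and let $(nh^7)^{1/2}\to d<\infty$. Then $J_n(F)\Rightarrow Z+d\beta$, and the following hold.*

(i) *Let $V$ be Gaussian and independent of $Z$, with mean $d\beta$ and variance*

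$$\sigma^2=f(\theta)\,I(K*K-K)/\kappa^2>0.$$

*Then $L_n(F^*_{n,h})\Rightarrow Z$ a.s. and $B_n(F^*_{n,h})\Rightarrow V$. For every $x$,*

$$EJ_n(x;F^*_{n,h})\to P(V+Z\le x).$$

*The error $\rho_n=\rho(J_n(F),J_n(F^*_{n,h}))$ satisfies*

$$\lim_{\varepsilon\downarrow0}\limsup_{n}P(\rho_n\le\varepsilon)=0,\qquad 0=\liminf_n\rho_n<\limsup_n\rho_n\quad a.s.\tag{2.2}$$

(ii) *Let $G_n$ be an estimate of $F$ with density $g_n$. Suppose that, almost surely, $g_n^{(j)}\to f^{(j)}$ uniformly near $\theta$ for $j=0,2,3$, and*

$$\limsup_n\sup_{|t-\theta|>\delta}g_n(t)<f(\theta)\quad\text{for each }\delta>0.\tag{2.3}$$

*Then $\rho(J_n(F),J_n(G_n))\to0$ a.s. Moreover, if $b=b_n$ is nonrandom, $b\to0$ and $nb^7/\log n\to\infty$, then*

$$\rho(J_n(F),J_n(F^*_{n,b}))\to0\quad a.s.$$

*Remark* 2.1. The constant $d\beta$ is Romano's $-c$. His Theorem 2.2 differs from the one above in three places.

(1) It gives $\sigma^2=f(\theta)I(K*K)$. Example 3.1 shows that this is a different number in general.

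(2) It asserts that $\liminf\rho_n>0$ a.s. By (2.2) this is never true. What is true is that the bootstrap distribution fails to converge on almost every sample sequence, and that $\rho_n$ is bounded away from zero in probability.

(3) In place of (2.3) it asks only that $M(g_n)\to\theta$. Example 3.2 shows that this does not suffice. Condition (2.3) is automatic if $g_n\to f$ uniformly on the line, and a condition of this kind appears in his Proposition 4.1. The statement about $F^*_{n,b}$ needs no extra hypothesis.

**DISCUSSION.**

2.1 *Assumptions.* Conditions (A)–(C) are Romano's, with some integrability conditions on $K$ omitted. They do not give $K$ a third derivative. The last assertion of Theorem 2.2 is therefore not a special case of the criterion preceding it, and we prove it directly.

2.2 *Results used.* We use Bernstein's inequality, Doob's maximal inequality, Lindeberg's theorem and the Hewitt–Savage zero-one law. We also use the inequality of Dvoretzky, Kiefer and Wolfowitz (DKW) in the form given by Massart (1990): for every distribution $G$ and every $x>0$,

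$$P(\|\hat G_n-G\|>x)\le2e^{-2nx^2}.$$

Here $\|\cdot\|$ is the supremum norm, and distributions are identified with their c.d.f.'s. No result about kernel estimates or modes is assumed.

2.3 *Borrowed ideas.* The integration by parts in (4.2) is a device of Nadaraya (1965). Lemma 4.2 is a weak form of the law of the iterated logarithm for the normalized empirical process (Csáki (1977)), and we include a proof. Sen, Banerjee and Woodroofe (2010) used the Hewitt–Savage law to show that a bootstrap distribution has no limit. That the bootstrap estimate of a smoothing bias remains random in the limit was observed by Romano (1988b). For nonparametric regression, see Hall and Horowitz (2013) and Cavaliere *et al.* (2024).

## 3. Examples

Both examples are in the setting of Theorem 2.2.

*Example* 3.1. *(The variance)* Replacing $f(t)$ by $\lambda f(\lambda t)$ multiplies $\sigma^2$ by $\lambda^{-5}$, but multiplies $f(\theta)I(K*K)$ by $\lambda$. The two expressions therefore agree for at most one $\lambda$.

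Restoring the factor $\kappa^{-2}$ does not remove the discrepancy. For the Gaussian kernel,

$$\frac{I(K*K-K)}{I(K*K)}=\frac{4^{-3/2}-2\cdot3^{-3/2}+2^{-3/2}}{4^{-3/2}}\approx0.749,$$

and smooth compactly supported truncations of this kernel give ratios arbitrarily close to this value. The missing term is lost in step (2) of the proof of Lemma 4.1 of Romano (1988b). There the sample mode $\hat\theta$ is replaced by $\theta$, which discards $f''(\theta)\,a(\hat\theta-\theta)$, a quantity of order one.

*Example* 3.2. *(Separation)* Let $g_n=f$ on a small fixed interval about $\theta$. Let $g_n=f(\theta)-h^3$ on an adjoining interval, whose length is chosen to make $g_n$ a density, and let $g_n=0$ elsewhere. Then $M(g_n)=\theta$, and $g_n$ coincides with $f$ near $\theta$.

Let $\hat g$ be the kernel estimate based on $n$ observations from $g_n$, and fix a point $t_0$ inside the flat part. Since $(nh)^{-1/2}=o(h^2)$, computing means and variances gives

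$$\hat g(t_0)=f(\theta)+o_P(h^2),\qquad \hat g(\theta)=f(\theta)-\tfrac12\kappa H(K)h^2+o_P(h^2).$$

Fix $x>0$. Uniformly for $|t-\theta|\le x/a$, both the mean and the standard deviation of $\hat g'(t)$ are $O(1/a)$. Hence the integral of $|\hat g'|$ over this interval is $O_P(a^{-2})=o_P(h^2)$. With probability tending to one, $\hat g$ is thus smaller than $\hat g(t_0)$ on the whole interval. It follows that $J_n(G_n)$ gives vanishing mass to $[-x,x]$ for every $x$, and the bootstrap fails.

## 4. Proofs

Let $\Phi$ be the class of continuous, integrable functions of bounded variation. It contains $K$, $K'$ and $K''$, and is closed under squaring. Call a sequence of functions *separated* if it satisfies (2.3). The letter $C$ denotes constants that do not depend on $n$.

Call a sequence of distributions $G_n$ *regular* if, with $p_n=K_h*G_n$:

(a) for each $\varphi\in\Phi$, $\varphi_h*G_n\to f\int\varphi$ uniformly near $\theta$;

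(b) $p_n$ is separated;

(c) whenever $s_n,t_n\to\theta$,

$$p_n'(t_n)-p_n'(s_n)=-(\kappa+o(1))(t_n-s_n)+O(1/n).$$

For a regular sequence, (a) and (b) give $M(p_n)\to\theta$. Also, $p_n'$ vanishes at $M(p_n)$. Take $t_n=M(p_n)$ in (c) and note that $a/n\to0$. For any $m_n\to\theta$ we obtain

$$a\,[M(p_n)-m_n]=u_n+o(1+|u_n|),\qquad\text{where } u_n=a\,p_n'(m_n)/\kappa.\tag{4.1}$$

We shall also use an elementary fact about shifts, whose "only if" part follows by taking medians:

(S) If $T_n\Rightarrow Z$ and $v_n$ are constants, then $T_n+v_n\Rightarrow Z+v$ if and only if $v_n\to v$.

**PROPOSITION 4.1.** *Let $G_n$ be nonrandom and regular. Let $\hat G_n$ be the empirical distribution of $n$ independent observations from $G_n$, with arbitrary dependence between the samples for different $n$. Then:*

(i) *$\hat G_n$ is regular with probability one.*

(ii) *For $\varphi\in\Phi$ and nonrandom $m_n\to\theta$,*

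$$(nh)^{1/2}\,[\varphi_h*(\hat G_n-G_n)](m_n)\Rightarrow N\Big(0,\ f(\theta)\int\varphi^2\Big).$$

(iii) $L_n(G_n)\Rightarrow Z$.

PROOF. (i) By DKW and the Borel–Cantelli lemma, almost surely $\|\hat G_n-G_n\|\le(\log n/n)^{1/2}$ for all large $n$. Integration by parts then gives, for all $\varphi\in\Phi$ and all $b>0$,

$$\|\varphi_b*(\hat G_n-G_n)\|\le \mathrm{TV}(\varphi)\,b^{-1}(\log n/n)^{1/2},\tag{4.2}$$

where TV denotes total variation. For $b=h$ the bound tends to zero, so $\hat G_n$ inherits (a) and (b).

For (c), put $W=K_h*(\hat G_n-G_n)$. Then $W''(t)$ is a centered average of $n$ i.i.d. variables bounded by $Ch^{-3}$. By (a) with $\varphi=(K'')^2$, their second moments are at most $Ch^{-5}$ for all $t$ in a bounded interval $U$ about $\theta$. Fix $\varepsilon>0$. For large $n$, Bernstein's inequality gives

$$P(|W''(t)|>\varepsilon)\le2\exp(-\gamma\,nh^5),\qquad t\in U,$$

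where $\gamma>0$ depends on $\varepsilon$. By (C), this is smaller than every power of $1/n$. Since $|W''|\le Ch^{-3}$, Fubini's theorem shows that

$$R_n=\int_U|W''(t)|\,\mathbf 1\{|W''(t)|>\varepsilon\}\,dt$$

has $ER_n=O(n^{-3})$. By Markov's inequality and Borel–Cantelli, almost surely $R_n\le1/n$ for all large $n$. For such $n$,

$$|W'(t)-W'(s)|\le\varepsilon|t-s|+1/n\qquad\text{for all }s,t\in U.$$

Applying this with $\varepsilon=1,\frac12,\frac13,\dots$ shows that $\hat G_n$ inherits (c).

(ii) The expression is a sum of $n$ i.i.d. centered terms, each bounded by $C(nh)^{-1/2}\to0$. By (a), its variance is

$$[(\varphi^2)_h*G_n](m_n)-h\,[\varphi_h*G_n](m_n)^2\to f(\theta)\int\varphi^2 .$$

Lindeberg's theorem applies.

(iii) By (i), we may apply (4.1) to $\hat G_n$ with $m_n=M(K_h*G_n)$. Since $(K_h*G_n)'(m_n)=0$, we have

$$u_n=\kappa^{-1}(nh)^{1/2}\,[(K')_h*(\hat G_n-G_n)](m_n),$$

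and $u_n\Rightarrow Z$ by (ii). ∎

The next lemma is the usual deterministic calculation of the bias.

**LEMMA 4.1.** *Let $G_n$ have densities $g_n$ that are separated and converge to $f$ uniformly near $\theta$.*

(i) *$G_n$ satisfies* (a) *and* (b). *Of the conditions on $h$, this requires only $h\to0$.*

(ii) *Suppose also that $g_n^{(j)}\to f^{(j)}$ uniformly near $\theta$ for $j=2,3$. Then $G_n$ is regular and, for any $m_n\to\theta$,*

$$(K_h*g_n-g_n)'(m_n)=h^2(\kappa\beta+o(1)).\tag{4.3}$$

*Consequently,*

$$B_n(G_n)=(nh^7)^{1/2}(\beta+o(1))+o(1).\tag{4.4}$$

PROOF. (i) For large $n$ we have $\|g_n\|\le C$. Dominated convergence in $\int\varphi(z)g_n(t_n-hz)\,dz$, along convergent sequences $t_n$ near $\theta$, gives (a). Property (b) follows from

$$\sup_{|t-\theta|>2\delta}(K_h*g_n)(t)\le\sup_{|t-\theta|>\delta}g_n(t)+C\int_{|z|>\delta/h}K(z)\,dz .$$

(ii) Multiply $g_n$ by a fixed smooth cutoff that equals one near $\theta$ and is supported where the assumed convergence holds. By the tail condition in (B), this changes $(K_h*g_n)^{(j)}$ by $o(h^{3-j})$ uniformly near $\theta$, for $j=1,2$. We may therefore assume that $g_n$ and its first three derivatives are uniformly bounded on the line.

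Then $(K_h*g_n)''=K_h*g_n''\to f''$ uniformly near $\theta$, and (c) follows from the mean value theorem. By Taylor's theorem,

$$g_n'(m_n-hz)-g_n'(m_n)=-hz\,g_n''(m_n)+\tfrac12h^2z^2\,\xi_n(z),$$

where $\xi_n$ is uniformly bounded and $\xi_n(z)\to f'''(\theta)$ for each $z$. Integrating against the symmetric density $K$ gives (4.3).

Finally, $m_n=M(g_n)$ tends to $\theta$ and satisfies $g_n'(m_n)=0$. With this choice, (4.1) and (4.3) give (4.4). ∎

**PROOF OF THEOREM 2.1.** By Lemma 4.1, the constant sequence $F$ is regular. By Proposition 4.1(i), so is $\hat F_n$, for almost every sample sequence. Proposition 4.1(iii), applied to each of these sequences, gives $L_n(F)\Rightarrow Z$ and $L_n(\hat F_n)\Rightarrow Z$ a.s. This proves (i) and (ii).

For (iii), use (2.1) and (4.4). If $nh^7\to0$, then $B_n(F)\to0$, so $J_n(F)\Rightarrow Z$. In the other case, $\liminf|B_n(F)|>0$. By (S), no subsequence of $J_n(F)$ then converges to the law of $Z$. ∎

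**PROOF OF THEOREM 2.2.** Let $K$ vanish outside $[-r,r]$. If $G_n$ satisfies the hypotheses of Lemma 4.1(ii), then Proposition 4.1(iii), (2.1) and (4.4) give $J_n(G_n)\Rightarrow Z+d\beta$. This proves the assertion about $J_n(F)$ and the first assertion of (ii). It remains to treat the two kernel estimates.

*Step* 1. *Resampling with bandwidth $h$.* Put $g_n=\hat f_{n,h}$. Almost surely $\hat F_n$ is regular, so $g_n$ is separated and converges to $f$ uniformly near $\theta$. By Lemma 4.1(i), $F^*_{n,h}$ satisfies (a) and (b). By the mean value theorem for integrals,

$$(K_h*g_n)'(t_n)-(K_h*g_n)'(s_n)=g_n'(t_n-hz_n)-g_n'(s_n-hz_n)$$

for some $|z_n|\le r$. So (c) passes from $\hat F_n$ to $F^*_{n,h}$. Thus $F^*_{n,h}$ is regular a.s., and $L_n(F^*_{n,h})\Rightarrow Z$ a.s.

Now apply (4.1) with $m_n=\theta$ to both $\hat F_n$ and $F^*_{n,h}$, and subtract. Writing $B_n=B_n(F^*_{n,h})$, we get

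$$B_n=v_n-u_n+o(1+|u_n|+|v_n|)\quad a.s.,$$

where $u_n=a\,g_n'(\theta)/\kappa$ and $v_n=a\,(K_h*g_n)'(\theta)/\kappa$. With $Q=K*K-K$,

$$u_n=\kappa^{-1}(nh)^{1/2}[(K')_h*\hat F_n](\theta),\qquad v_n-u_n=\kappa^{-1}(nh)^{1/2}[(Q')_h*\hat F_n](\theta).$$

Both have means tending to $d\beta$, by (4.3) applied to the densities $f$ and $K_h*f$ respectively. The latter satisfy the hypotheses of Lemma 4.1(ii): they are separated by Lemma 4.1(i), and $(K_h*f)^{(j)}=K_h*f^{(j)}$ near $\theta$ for $j\le3$.

Proposition 4.1(ii) now shows that $u_n$ is tight and that $v_n-u_n\Rightarrow V$. Hence $B_n\Rightarrow V$. The variance $\sigma^2$ is positive, because $Q$ is integrable and $\int z^2Q(z)\,dz=H(K)\ne0$, so $Q$ is not constant.

*Step* 2. *Inconsistency.* Since $Z$ has a continuous c.d.f. $\Psi$, Step 1 and (2.1) give

$$\sup_x|J_n(x;F^*_{n,h})-\Psi(x-B_n)|\to0\quad a.s.$$

Taking expectations yields $EJ_n(x;F^*_{n,h})\to E\Psi(x-V)=P(V+Z\le x)$.

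Let $\eta>0$. By (S), there is an $\varepsilon>0$ with the following property: if a law is within $2\varepsilon$ of that of $Z$, and its shift by $v$ is within $2\varepsilon$ of that of $Z+d\beta$, then $|v-d\beta|\le\eta$. Therefore

$$\limsup_n P(\rho_n\le\varepsilon)\le P(|V-d\beta|\le\eta).$$

Letting $\eta\to0$ proves the first part of (2.2).

For a nonempty open interval $O$, the event $\{B_n\in O\text{ infinitely often}\}$ has probability at least $P(V\in O)>0$. It is invariant under finite permutations of the $X_i$, so by the Hewitt–Savage law it has probability one. Taking intervals with rational endpoints, we see that almost surely every real $v$ is a limit point of $B_n$. Hence the law of every $Z+v$ is a limit point of $J_n(F^*_{n,h})$. The choices $v=d\beta$ and $v\ne d\beta$ complete the proof of (2.2).

*Step* 3. *Resampling with bandwidth $b$.* The hypotheses imply that $nb^6/\log n\to\infty$ and $h/b=o((\log n)^{-1/7})$. Write

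$$g_n=\hat f_{n,b}=\bar f_n+w_n,\qquad \bar f_n=K_b*f,\qquad w_n=K_b*D_n,\qquad D_n=\hat F_n-F.$$

As in Step 1, $\bar f_n$ satisfies the hypotheses of Lemma 4.1(ii). Fix a sample sequence for which (4.2) and the conclusion of Lemma 4.2 below, with $\eta=1/7$, both hold. By (4.2),

$$\|w_n^{(j)}\|=o(b^{2-j}),\qquad j=0,1,2.$$

Thus $g_n$ is separated, and $g_n\to f$ and $g_n''\to f''$ uniformly near $\theta$. It follows that $(K_h*g_n)''\to f''$ uniformly near $\theta$. Together with Lemma 4.1(i), this shows that $F^*_{n,b}$ is regular. Therefore $L_n(F^*_{n,b})\Rightarrow Z$, and we need only show that $B_n(F^*_{n,b})\to d\beta$.

Let $m_n=M(g_n)$. Then $m_n\to\theta$ and

$$0=g_n'(m_n)=f'(m_n)+O(b)=-(\kappa+o(1))(m_n-\theta)+O(b),$$

so $m_n-\theta=O(b)$. Since $g_n'(m_n)=0$,

$$a\,(K_h*g_n)'(m_n)=a\,(K_h*\bar f_n-\bar f_n)'(m_n)+a\,(K_h*w_n'-w_n')(m_n).\tag{4.5}$$

By (4.3), the first term on the right tends to $d\kappa\beta$. The second is at most $2a\sup_{|t-m_n|\le rh}|w_n'(t)|$ in absolute value. Integration by parts and $\int K''=0$ give

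$$w_n'(t)=b^{-2}\int_{-r}^{r}K''(z)\,[D_n(t-bz)-D_n(\theta)]\,dz .$$

All the points $t-bz$ involved lie within $O(b)$ of $\theta$. By Lemma 4.2, the second term in (4.5) is therefore

$$O\big(a\,b^{-2}(b/n)^{1/2}(\log n)^{1/7}\big)=O\big((h/b)^{3/2}(\log n)^{1/7}\big)=o(1).$$

Now (4.1) gives $B_n(F^*_{n,b})\to d\beta$. ∎

It remains to prove the bound on the empirical distribution used in Step 3.

**LEMMA 4.2.** *Let $S_n(s)$ be the supremum of $n|\hat F_n(A)-F(A)|$ over intervals $A\subset[\theta-s,\theta+s]$. For each $\eta>0$,*

$$\sup_{1/n\le s\le1}(ns)^{-1/2}S_n(s)=O((\log n)^\eta)\quad a.s.$$

PROOF. Fix $q\ge2$ with $q\eta>2$. Let $U=[\theta-s,\theta+s]$ and $N=n\hat F_n(U)$. For $A\subset U$,

$$n\hat F_n(A)-nF(A)=\Big[n\hat F_n(A)-N\frac{F(A)}{F(U)}\Big]+(N-EN)\frac{F(A)}{F(U)} .$$

Given $N$, the observations in $U$ are i.i.d. from $F(\cdot\mid U)$. By DKW, the supremum over $A$ of the absolute value of the bracket has conditional $q$-th moment at most $CN^{q/2}$. Also, $N$ is binomial with mean at most $2f(\theta)ns$. The standard bounds on binomial moments therefore give

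$$ES_n(s)^q\le C(ns)^{q/2}\qquad\text{whenever } ns\ge1 .$$

For fixed $s$, the sequence $S_n(s)$ is a supremum of absolute values of martingales, and hence a submartingale. For $0\le j\le k$, Doob's inequality gives

$$P\Big(\max_{n\le2^k}S_n(2^{-j})>k^\eta\,2^{(k-j)/2}\Big)\le Ck^{-q\eta}.$$

These probabilities are summable over $0\le j\le k$ and $k\ge1$, so almost surely only finitely many of the events occur. Given $n$ and $s\in[1/n,1]$, choose $k$ and $j$ with $2^{k-1}<n\le2^k$ and $s\le2^{-j}<2s$. Then $0\le j\le k$ and, for all large $n$,

$$S_n(s)\le S_n(2^{-j})\le2k^\eta(ns)^{1/2}.\qquad∎$$
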